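# SHORT PROOFS OF OPTIMALITY CONDITIONS FOR CONVEX DISCRETE AND DIFFERENTIAL INCLUSIONS OF GOURSAT-DARBOUX TYPE WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Mahmudov's sufficient condition of optimality for convex differential inclusions of Goursat-Darboux type with state constraints is deduced from the definitions by one change of the order of integration. A misprint in its statement is corrected, and two of its hypotheses are removed. The conditions for the convex discrete problem, with a cost continuous at some admissible solution, are obtained by separating one convex set from the origin.

## 1. Introduction

Control processes with two independent variables and data on the characteristics form a classical part of the theory of distributed parameter systems [8]. Their description by multivalued mappings is studied in [2–4].

This article concerns the main theorem of [3], namely Theorem 5.1, to which the discrete and approximation results of that paper lead. The theorem says that an admissible solution of the convex continuous problem is optimal if a conjugate inclusion with suitable boundary conditions is solvable. The proof in [3] represents the locally conjugate mapping as a subdifferential and applies the Moreau-Rockafellar theorem. It then uses the equality of mixed derivatives and integrates by parts in each variable and along the boundary.

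Sufficient conditions for closely related problems appear in [2, 4], whose full texts were not available for comparison. The later paper [5], on ordinary inclusions of higher order, also proceeds through a Hamiltonian function and integration by parts. We know of no earlier simplification of the proof in [3]. Our exposition has three parts.

The first part (Section 2) contains the definitions and the two problems.

The second part (Section 3) proves the discrete counterpart of the main theorem, [3, Theorem 3.1], without the multiplier rule for an intersection of sets quoted in [3]. We adapt the textbook proof of the Kuhn-Tucker theorem by separation [1]. The nonconvex and approximation theorems of [3] are neither used nor reproved.

The third part (Section 4) proves the main theorem and is independent of the second. We write the difference of two admissible solutions as an integral from the corner $(0,0)$, and the conjugate function as an integral from the corner $(1,1)$. Fubini's theorem then replaces the whole calculation [3, (5.9)–(5.13)], and no theorem of convex analysis is needed.

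The underlying devices are old. Integrating a pointwise convexity inequality is Mangasarian's scheme [7], and the integral form of the conjugate equation is familiar for Goursat-Darboux control systems (see, for example, [8]). What is offered here is their use to shorten the proof for inclusions with state constraints and to weaken its hypotheses.

## 2. Needed definitions and statement of the problems

For a convex set $M\subset R^m$ and a point $z\in M$, the cone dual to the cone of tangent directions is

$$K_M^*(z)=\{z^*:\ \langle z^*,z_1-z\rangle\ge 0\ \ \forall z_1\in M\}.\tag{2.1}$$

For a convex function $g$ finite at $z$, the subdifferential is

$$\partial g(z)=\{z^*:\ g(z_1)-g(z)\ge\langle z^*,z_1-z\rangle\ \ \forall z_1\}.\tag{2.2}$$

A multivalued mapping $a$ from $R^m$ to $R^n$ is called convex when $\operatorname{gf}a=\{(z,v):v\in a(z)\}$ is convex. Its locally conjugate mapping at $(z,v)\in\operatorname{gf}a$ assigns to $v^*$ all $z^*$ with $(-z^*,v^*)\in K^*_{\operatorname{gf}a}(z,v)$. Thus

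$$a^*(v^*;(z,v))=\{z^*:\ \langle v^*,v_1-v\rangle\ge\langle z^*,z_1-z\rangle\ \ \forall (z_1,v_1)\in\operatorname{gf}a\}.\tag{2.3}$$

These are the notions of [3] in the convex case. We write $\operatorname{ri}M$ for the relative interior of $M$ and $\operatorname{dom}g$ for the set where $g$ is finite.

The discrete problem is posed on the nodes $k=(t,\tau)$, $0\le t\le T$, $0\le\tau\le L$. Let $N$ be the set of nodes with $t,\tau\ge1$, and for $k\in N$ put

$$S_kx=(x_{t,\tau-1},\,x_{t-1,\tau},\,x_{t-1,\tau-1},\,x_{t,\tau}).$$

The problem is

$$\sum_k g_k(x_k)\longrightarrow\inf,\tag{2.4}$$

$$S_kx\in\operatorname{gf}a\quad(k\in N),\qquad x_k\in F_k\quad(\text{all }k),\tag{2.5}$$

$$x_{t,0}=\alpha_t,\qquad x_{0,\tau}=\beta_\tau\qquad(\alpha_0=\beta_0).\tag{2.6}$$

Here $a$ is a convex mapping from $R^{3n}$ to $R^n$, and the sets $F_k\subset R^n$ are convex. The functions $g_k:R^n\to R\cup\{+\infty\}$ are convex, with $g_k\equiv0$ if $t=T$ or $\tau=L$. An array $x=\{x_k\}$ satisfying (2.5), (2.6) is an admissible solution.

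*Definition 2.1.* The problem (2.4)–(2.6) is *nondegenerate* if some admissible solution $\hat x$ satisfies $S_k\hat x\in\operatorname{ri}\operatorname{gf}a$ and $\hat x_k\in\operatorname{ri}F_k$ for all $k\in N$.

The continuous problem is posed on $Q=[0,1]\times[0,1]$:

$$I(x)=\iint_Q g(x(t,\tau),t,\tau)\,dt\,d\tau\longrightarrow\inf,\tag{2.7}$$

$$x_{t\tau}(t,\tau)\in a(x(t,\tau))\ \text{ a.e. on }Q,\qquad x(t,\tau)\in F(t,\tau)\ \text{ everywhere on }Q,\tag{2.8}$$

$$x(t,0)=\alpha(t),\qquad x(0,\tau)=\beta(\tau)\qquad(\alpha(0)=\beta(0)).\tag{2.9}$$

In this problem subscripts denote derivatives, $a$ is a multivalued mapping from $R^n$ to $R^n$, and $\alpha,\beta$ are absolutely continuous. Admissible solutions are the absolutely continuous functions with integrable mixed derivative that satisfy (2.8), (2.9).

Absolute continuity on $Q$ has its usual meaning for Goursat-Darboux problems (see [11]). The function is absolutely continuous in each variable, and for every rectangle $[s,t]\times[\sigma,\tau]\subset Q$,

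$$x(t,\tau)-x(s,\tau)-x(t,\sigma)+x(s,\sigma)=\iint_{[s,t]\times[\sigma,\tau]}x_{t\tau}.\tag{2.10}$$

This is the Newton-Leibniz formula applied in one variable and then in the other, so it asks for no more regularity than the integrations by parts in [3].

## 3. Necessary and sufficient conditions for convex discrete inclusions

In this section starred vectors whose index lies outside $N$ are zero, and $0\cdot\partial g_k$ means $\{0\}$.

**Theorem 3.1.** *In the convex problem (2.4)–(2.6), let each $g_k$ be finite and continuous at $x_k^0$ for some admissible solution $x^0$. Let $\tilde x$ be admissible.*

(a) *If $\tilde x$ is optimal, there exist $\lambda\in\{0,1\}$ and vectors $x_k^*,\varphi_k^*,\eta_k^*,\zeta_k^*$ $(k\in N)$, with $\lambda$ and these vectors not all zero, such that for every $k=(t,\tau)\in N$,*

$$(\varphi_k^*,\eta_k^*,\zeta_k^*)\in a^*(x_k^*;S_k\tilde x),\tag{3.1}$$

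$$x_k^*-\varphi^*_{t,\tau+1}-\eta^*_{t+1,\tau}-\zeta^*_{t+1,\tau+1}\in\lambda\,\partial g_k(\tilde x_k)-K^*_{F_k}(\tilde x_k).\tag{3.2}$$

(b) *If the problem is nondegenerate, one can take $\lambda=1$ in* (a).

(c) *Conditions (3.1), (3.2) with $\lambda=1$ imply that $\tilde x$ is optimal.*

*Proof.* All sums run over $k\in N$, since the remaining terms of (2.4) are finite constants. Suppose that $\tilde x$ is optimal, so that its cost is finite. Let $C$ be the set of vectors

$$\big(r,\ \{w_k-S_kx,\ f_k-x_k,\ x_k-d_k\}_{k\in N}\big),$$

where $x$ satisfies (2.6), $w_k\in\operatorname{gf}a$, $f_k\in F_k$, $d_k\in\operatorname{dom}g_k$, and $r>\sum[g_k(d_k)-g_k(\tilde x_k)]$. The set $C$ is nonempty and convex, and optimality means that $0\notin C$.

By the separation theorem [9, Theorems 11.1 and 11.3], some linear function $\ell$ is nonnegative on $C$ and not identically zero on $C$. Denote its coefficients by $\lambda,w_k^*,u_k^*,\xi_k^*$. Letting $r\to+\infty$ shows that $\lambda\ge0$, so after scaling $\lambda\in\{0,1\}$. Letting $r$ decrease to its lower bound gives

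$$\sum\Big[\lambda\big(g_k(d_k)-g_k(\tilde x_k)\big)+\langle w_k^*,w_k-S_kx\rangle+\langle u_k^*,f_k-x_k\rangle+\langle\xi_k^*,x_k-d_k\rangle\Big]\ge0.\tag{3.3}$$

Equality holds at $x=\tilde x$, $w_k=S_k\tilde x$, $f_k=d_k=\tilde x_k$. Write $w_k^*=(-\varphi_k^*,-\eta_k^*,-\zeta_k^*,x_k^*)$ and move one variable at a time from this point. Moving $w_k$ gives (3.1), and moving $f_k$ gives $u_k^*\in K^*_{F_k}(\tilde x_k)$. The variable $x_k$ is unrestricted, so its coefficient vanishes:

$$x_k^*-\varphi^*_{t,\tau+1}-\eta^*_{t+1,\tau}-\zeta^*_{t+1,\tau+1}=\xi_k^*-u_k^*.\tag{3.4}$$

If $\lambda=1$, moving $d_k$ gives $\xi_k^*\in\partial g_k(\tilde x_k)$. If $\lambda=0$, take instead $x=x^0$, $w_k=S_kx^0$, $f_k=x_k^0$ in (3.3). Each $d_k$ can range over a neighbourhood of $x_k^0$, so $\xi_k^*=0$. In both cases (3.2) follows. If $\lambda$ and all $w_k^*$ were zero, (3.4) would give $u_k^*=\xi_k^*=0$, and $\ell$ would be zero. This proves (a).

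For (b), suppose that $\lambda=0$. Then $\xi_k^*=0$, and by (3.4) the value of $\ell$ does not depend on $x$. Hence it equals

$$\sum\big[\langle w_k^*,w_k-S_k\hat x\rangle+\langle u_k^*,f_k-\hat x_k\rangle\big].$$

This affine function is nonnegative on $\prod_{k\in N}(\operatorname{gf}a\times F_k)$ and vanishes at a relative interior point. It therefore vanishes on the whole product, contrary to the choice of $\ell$.

For (c), use (3.2) to choose $\xi_k^*\in\partial g_k(\tilde x_k)$ and $u_k^*\in K^*_{F_k}(\tilde x_k)$ satisfying (3.4), and form $w_k^*$ as above. For admissible $x$, the array $y=x-\tilde x$ vanishes outside $N$. So (3.4) and (3.1) give

$$\sum[g_k(x_k)-g_k(\tilde x_k)]\ge\sum\langle\xi_k^*,y_k\rangle=\sum\big[\langle w_k^*,S_ky\rangle+\langle u_k^*,y_k\rangle\big]\ge0.\qquad\square$$

*Remark 3.2.* Eliminating $\zeta^*$ gives condition (1) of [3, Theorem 3.1], and (3.2) for $t=T$ or $\tau=L$ is its condition (2). In [3] these relations are also written at the nodes outside $N$. Each extra relation contains an unknown that occurs nowhere else, and merely defines it. In particular, the unknowns $\varphi^*_{0,1}$ and $\eta^*_{1,0}$ of [3] enter only through their sum. Those conditions therefore always have a nonzero solution with $\lambda=0$, and their sufficiency must be understood with $\lambda=1$, as in the proof in [3].

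Definition 2.1 includes case (i) of [3, Definition 2.1], because under the continuity hypothesis $F_k\cap\operatorname{dom}g_k$ and $F_k$ have the same affine hull. Case (ii) is corrupted in print (compare [6, Definition 2.1]), and we assert (b) for it only when interior points are required at all nodes. Parts (a) and (c) need no nondegeneracy.

## 4. Sufficient conditions for convex differential inclusions of Goursat-Darboux type

We come to the main theorem.

**Theorem 4.1.** *Let $g:R^n\times Q\to R$ be continuous and convex in $x$, let the mapping $a$ be convex, and let the sets $F(t,\tau)$ be convex. An admissible solution $\tilde x$ of (2.7)–(2.9) is optimal if some absolutely continuous function $x^*$ with integrable mixed derivative satisfies the following conditions:*

(i) *almost everywhere on $Q$,*

$$x^*_{t\tau}\in a^*\big(x^*;(\tilde x,\tilde x_{t\tau})\big)+\partial g(\tilde x,t,\tau)-K^*_{F(t,\tau)}(\tilde x);$$

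(ii) *$x^*(1,1)=0$ and, for almost all $t$ and almost all $\tau$ in $[0,1]$,*

$$x^*_t(t,1)\in K^*_{F(t,1)}(\tilde x(t,1)),\qquad x^*_\tau(1,\tau)\in K^*_{F(1,\tau)}(\tilde x(1,\tau)).$$

*Proof.* Let $x$ be admissible, and put $y=x-\tilde x$ and $v=y_{t\tau}$. Take the scalar product of (i) with $y$. By the definitions (2.3), (2.2), (2.1), the three terms on the right contribute at most $\langle x^*,v\rangle$, $g(x,t,\tau)-g(\tilde x,t,\tau)$, and $0$, respectively. Hence

$$g(x,t,\tau)-g(\tilde x,t,\tau)\ge\langle x^*_{t\tau},y\rangle-\langle x^*,v\rangle\quad\text{a.e. on }Q.\tag{4.1}$$

Since $y(t,0)=y(0,\tau)=0$ and $x^*(1,1)=0$, formula (2.10) gives

$$y(t,\tau)=\int_0^t\!\!\int_0^\tau v(s,\sigma)\,d\sigma\,ds,\tag{4.2}$$

$$x^*(s,\sigma)=\int_s^1\!\!\int_\sigma^1x^*_{t\tau}(t,\tau)\,d\tau\,dt-\int_s^1x^*_t(t,1)\,dt-\int_\sigma^1x^*_\tau(1,\tau)\,d\tau.\tag{4.3}$$

Take the scalar product of (4.3) with $v(s,\sigma)$, integrate over $Q$, and carry out the integration in $(s,\sigma)$ first. Fubini's theorem applies because each integrand is dominated by a product of integrable functions of separate variables. In the three terms, $(s,\sigma)$ ranges over $[0,t]\times[0,\tau]$, $[0,t]\times[0,1]$, and $[0,1]\times[0,\tau]$. By (4.2), the integrals of $v$ over these rectangles are $y(t,\tau)$, $y(t,1)$, and $y(1,\tau)$. Thus

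$$\iint_Q\big[\langle x^*_{t\tau},y\rangle-\langle x^*,v\rangle\big]dt\,d\tau=\int_0^1\langle x^*_t(t,1),y(t,1)\rangle\,dt+\int_0^1\langle x^*_\tau(1,\tau),y(1,\tau)\rangle\,d\tau.\tag{4.4}$$

Both integrands on the right are nonnegative by (ii) and (2.1). Integrating (4.1) therefore gives $I(x)\ge I(\tilde x)$. $\square$

*Remark 4.2.* Theorem 4.1 contains [3, Theorem 5.1], which has two further hypotheses. One is its condition (iii), that $\tilde x_{t\tau}$ minimize $\langle x^*,\cdot\rangle$ over $a(\tilde x)$. This follows from (i) on taking $z_1=z$ in (2.3). The other is $x^*(0,0)=0$, which is a real restriction, as the example at the end of this section shows.

*Remark 4.3.* In [3, (5.1)] the derivative on the side $t=1$ is printed as $x^*_t(1,\tau)$. The derivation [3, (4.26)] and the proof [3, (5.13)] both use the derivative in $\tau$, as we do. With the printed subscript the assertion is false. Indeed, take $n=1$ and

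$$a\equiv[0,1],\quad F\equiv R,\quad\alpha=\beta=0,\quad g=-2(1-t)x,\quad\tilde x=0,\quad x^*=t(2-t)(1-\tau).$$

Then $x^*\ge0$, so $a^*(x^*;(0,0))=\{0\}$, and (i) holds because $x^*_{t\tau}=-2(1-t)$. Also $x^*(0,0)=x^*(1,1)=0$, and $x^*_t$ vanishes on both sides $t=1$ and $\tau=1$. Yet the admissible solution $x=t\tau$ has $I(x)=-1/6<I(\tilde x)$.

*Remark 4.4.* The proof uses the regularity of $x^*$ only through (4.3). It therefore extends to discontinuous conjugate functions, which are customary under state constraints in one variable [10]. Let $\nu$ be a finite nonnegative Borel measure on $Q$, and let $u^*$ be $\nu$-integrable with $u^*\in K^*_{F(t,\tau)}(\tilde x)$ $\nu$-almost everywhere. Suppose that

$$x^*(s,\sigma)=\iint_{[s,1]\times[\sigma,1]}q\,dt\,d\tau-\iint_{[s,1]\times[\sigma,1]}u^*\,d\nu,$$

where $q$ is integrable and satisfies (i) in place of $x^*_{t\tau}$. Then (4.1) and (4.4) hold with $q$ in place of $x^*_{t\tau}$, and the right side of (4.4) becomes $\iint_Q\langle u^*,y\rangle\,d\nu\ge0$. So $\tilde x$ is again optimal.

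We finish with the linear problem, in which (2.8) takes the form

$$x_{t\tau}=Ax+Bu,\qquad u(t,\tau)\in U,\qquad F\equiv R^n.\tag{4.5}$$

Here $A$ and $B$ are matrices, $U$ is a convex set, and $g$ is as in Theorem 4.1 and differentiable in $x$. We recover [3, Theorem 5.4].

**Corollary 4.5.** *An admissible solution $\tilde x$ of (2.7), (4.5), (2.9) with control $\tilde u$ is optimal if an absolutely continuous function $x^*$ vanishes on the sides $t=1$ and $\tau=1$ and satisfies, almost everywhere,*

$$x^*_{t\tau}=A^*x^*+g_x(\tilde x,t,\tau),\qquad\langle B\tilde u,x^*\rangle=\inf_{u\in U}\langle Bu,x^*\rangle.$$

*Proof.* Put $a(z)=Az+BU$. The minimum condition and (2.3) give $A^*x^*\in a^*(x^*;(\tilde x,\tilde x_{t\tau}))$. Hence (i) and (ii) hold. $\square$

For example, let $n=1$, $A=0$, $B=1$, $U=[-1,1]$, $g=x$, and $\alpha=\beta=0$. Conditions (i), (ii) force $x^*=(1-t)(1-\tau)$, and this function proves that $\tilde x=-t\tau$ is optimal. Since $x^*(0,0)=1$, the additional requirement $x^*(0,0)=0$ could not be met here.
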